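# A Product Law for the Latency Regret of Two Tower Recommendation Models up to Smoothness Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage recommender, a two tower model of embedding dimension $p$ shortlists $K$ items, and an expensive ranker chooses among them. We determine how much the shortlist loses when the preference is an arbitrary $\beta$-Hölder function of $d_u$ user features and $d_i$ item features, with no low-rank assumption. The $N$ items of the corpus are drawn independently from an atomless distribution after the towers are fixed. For $\beta\le2$ and $N\ge2K$, the worst-case regret of the best towers is

$$(pK)^{-\beta/\min\{d_u,d_i\}},$$

up to powers of $\log(2pK)$. Dimension and shortlist size therefore act only through their product, and the corpus size does not enter. The law is false for every $\beta>2$, because the exponent of $K$ stops improving. Squared error does not attain it: its population minimizer can have constant regret while shortlisting half of a large corpus. For $\beta\le2$ we also find, up to logarithms, the minimax regret of a two-stage system learned from uniformly sampled ratings with Gaussian noise.

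## 1 Introduction

Large recommender systems cannot run their most accurate model on every item, so they work in two stages [2, 3]. A two tower model maps users and items to $\mathbb R^p$ and retrieves the $K$ items with the largest dot product. A ranker then examines only those items. Because the item tower is a function of features, it can also serve items that arrive after training. Both $p$ and $K$ cost latency, and the designer has to choose them.

Jaiswal [1] studies the statistics of this model. That work assumes that the true preference is exactly a $p$-dimensional dot product of Hölder functions. It derives a squared-error rate governed by $\max\{d_u,d_i\}$, and converts the rate into a retrieval bound with a factor $N/K$. It also introduces the *latency regret*, the retrieval quality lost when latency forces $p$ to be too small. The latency regret is shown there to be nonnegative, but its size is left open.

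Its size is what justifies having two stages. If the preference were a known $p$-dimensional dot product, no ranker would be needed. For a general smooth preference, write $d=\min\{d_u,d_i\}$. Low-rank approximation gives regret $p^{-\beta/d}$ without using the ranker. For $\beta\le2$, reranking one non-personalized list gives about $K^{-\beta/d}$ without using the embedding. We show that these two gains multiply, and that nothing better is possible.

**Contributions:** For $\beta\le2$ we prove that the latency regret on a fresh random corpus is $(pK)^{-\beta/d}$ up to logarithms, for all $p$, $K$ and $N\ge2K$ (Theorems 4.1 and 4.4). The upper bound needs smoothness on one side only, and it needs no density assumption. Under an additive latency budget, two stages thus achieve twice the exponent of either stage alone (Corollary 4.5). We prove that $\beta=2$ is the exact limit of the law (Theorem 4.6). We then show that squared error can fail as a retrieval objective once the true rank exceeds $p$ by one (Theorem 4.7). Finally, we combine the law with the cost of learning from ratings (Theorem 4.8).

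## 2 Prior Work

**Two-Stage Recommenders:** Besides [1], Hron et al. [4] analyze how candidate generators interact with a ranker. Ji et al. [5] and Zhao and Li [6] study how well dual encoders approximate a score function. A retriever has an easier task, since it only needs to keep a good item among the first $K$. Yadav et al. [7] build practical retrievers from the scores of anchor queries and anchor items. Our construction also uses anchors. We know of no earlier joint rate in $p$ and $K$ for smooth preferences.

**Embedding Dimension:** Weller et al. [8] ask which relevance patterns a given dimension can express. Dimension $2k$ suffices for all top-$k$ sets [9, 10], and $\Theta(k\log(N/k))$ is the dimension needed for the best margin [11]. These embeddings are chosen after seeing the corpus. In that setting $p=2$ already retrieves every user's best item. Our item tower has to work on items it has not seen.

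**Geometric and Combinatorial Tools:** Short lists that are nearly optimal for every linear utility are known as kernels or regret-minimizing sets [12, 13], and they rest on polytope approximation [14]. We borrow the peeling of kernels from [15], stabilization by geometric noise from [16], and hashing from Bloom filters [17]. Our first lower bound adapts the counting of low-rank sign patterns [9, 18, 19]. The second uses Forster's transform [20].

## 3 Preliminaries

Let $\mathcal H^\beta([0,1]^D)$ be the unit Hölder ball. Its members have all derivatives of order at most $\lceil\beta\rceil-1$ bounded by 1. Their derivatives of that order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant 1. Positive constants $c,C$ depend only on the smoothness, the dimensions and the covering constant $A_0$ below.

Users $x\in\mathcal X$ and items $y\in\mathcal Y$ lie in bounded Borel subsets of Euclidean spaces, with distributions $\mu_u$ and $\mu_i$. We always assume that $\mu_i$ has no atoms. The preference is a Borel function $R^*:\mathcal X\times\mathcal Y\to[-1,1]$.

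The *user side* is the space $\mathcal Z=\mathcal X$ with the family $\Phi=\{R^*(\cdot,y)\}$. The *item side* is $\mathcal Z=\mathcal Y$ with $\Phi=\{R^*(x,\cdot)\}$. A side is **$(\beta,d)$-smooth** if one of the following holds.

- **(a)** $\beta\le1$, and $|\phi(z)-\phi(z')|\le\|z-z'\|^\beta$ for all $\phi\in\Phi$. For each $h\in(0,1]$, the space $\mathcal Z$ splits into at most $A_0h^{-d}$ Borel sets of diameter at most $h$.
- **(b)** $1<\beta\le2$, $\mathcal Z=[0,1]^d$ and $\Phi\subset\mathcal H^\beta([0,1]^d)$.

The covering condition in (a) holds for any set of upper Minkowski dimension below $d$, in any ambient dimension.

### 3.1 Two Tower Recommendation Model

Towers of dimension $p$ are Borel maps $f:\mathcal X\to\mathbb R^p$ and $g:\mathcal Y\to\mathbb R^p$. Once they are fixed, we draw a user $x\sim\mu_u$ and a corpus $\mathcal I$ of $N$ items from $\mu_i$, all independently. The shortlist $\mathrm{Top}_K(x)$ holds the $K$ items with the largest scores $\langle f(x),g(y)\rangle$, with ties broken uniformly at random. The regret of the towers is

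$$\mathrm{Reg}(f,g)=\mathbb E\Big[\max_{y\in\mathcal I}R^*(x,y)-\max_{y\in\mathrm{Top}_K(x)}R^*(x,y)\Big].$$

This is the loss that even a perfect ranker cannot repair. It also controls the miss probability studied in [1]. The probability that the best item leads by at least $\gamma$ and is missed is at most $\mathrm{Reg}(f,g)/\gamma$.

## 4 Asymptotic Behaviors

### 4.1 Problem Formulation and Analysis

We define the worst-case latency regret by

$$\Delta(p,K,N)=\sup_{R^*,\mu_u,\mu_i}\ \inf_{f,g}\ \mathrm{Reg}(f,g).$$

The supremum is over $R^*\in\mathcal H^\beta([0,1]^{d_u+d_i})$ and distributions on the two cubes, with $\mu_i$ atomless. The infimum is over towers of dimension $p$. In statements about $\Delta$, and in Theorems 4.7 and 4.8, we write $d=\min\{d_u,d_i\}\ge1$.

**Theorem 4.1.** *For every $\beta>0$, all $p,K\ge1$ and all $N\ge2K$,*

$$\Delta(p,K,N)\ge c\,(pK)^{-\beta/d}.$$

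The bound holds for towers of unlimited size that know $R^*$ exactly. In the hard instance there are about $pK$ types of users and of items, and each user type likes about $p$ random item types. No dot product of dimension $p$ ranks these items much better than chance. All proofs are in Appendix B.

### 4.2 Optimal Convergence

The matching construction uses smoothness through two lemmas. Fix a $(\beta,d)$-smooth side and consider pairs $(z,b)\in\mathcal Z\times[-2,2]$. A set $\Gamma$ of pairs **$\epsilon$-dominates** $(z,b)$ if

$$\phi(z)+b\le\max_{(z',b')\in\Gamma}\big(\phi(z')+b'\big)+\epsilon\qquad\text{for all }\phi\in\Phi.$$

Put $s=1$ in case (a) and $s=d+2$ in case (b).

**Lemma 4.2.** *For every integer $m\ge1$, the following hold with $\epsilon=Cm^{-\beta/d}$.*

1. *Every nonempty family of pairs has a subfamily of size at most $m$ such that each pair is $\epsilon$-dominated by at most $s$ members of the subfamily.*
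2. *Every finite nonempty subfamily of $\Phi$ contains at most $m$ functions whose maximum is everywhere within $\epsilon$ of the maximum of that subfamily.*

The next lemma spreads the dominating sets, so that no member is used too often.

**Lemma 4.3.** *Let $m,\epsilon$ be as above and let $r\ge1$. In any indexed family of at most $rm$ pairs, all but at most $4m$ members can be assigned an $\epsilon$-dominating set of at most $s$ other members. This can be done so that each member is used at most $4s\log_2r$ times.*

**Theorem 4.4.** *Suppose that the user side or the item side is $(\beta,d)$-smooth, where $0<\beta\le2$. For all $p,K,N\ge1$ there are towers of dimension $p$ with*

$$\mathrm{Reg}(f,g)\le C\,(pK)^{-\beta/d}\log^{1+3\beta/d}(2pK).$$

*The towers may depend on $R^*,\mu_u,\mu_i,K$ and $N$, but not on the corpus. They can be taken to be ReLU networks.*

The towers do not try to approximate $R^*$. They place the items that are hardest to personalize on everyone's shortlist. The remaining items are matched to users through short lists of tags, which are hashed into $\mathbb R^p$. Doubling the shortlist halves the number of tags required, and this gives the product.

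**Corollary 4.5.** *Let $0<\beta\le2$. For all $p,K\ge1$ and $N\ge2K$,*

$$c\,(pK)^{-\beta/d}\le\Delta(p,K,N)\le C\,(pK)^{-\beta/d}\log^{1+3\beta/d}(2pK).$$

*In particular, fix costs $c_1,c_2>0$, impose the budget $c_1p+c_2K\le B$, and let $N\ge2B/c_2$. As $B\to\infty$, the optimal regret is $B^{-2\beta/d}$ up to logarithms, and an equal split of the budget attains it. With $K=1$, or with $p=1$, it is $B^{-\beta/d}$ up to logarithms.*

The second part follows by maximizing $pK$. The restriction on $\beta$ cannot be removed.

**Theorem 4.6.** *Let $\beta>2$ and $N>8(p+1)K$. Then*

$$\frac{c\,K^{-2/d}}{p^{1+(2\beta+2)/d}\log^{\beta/d}(2K)}\le\Delta(p,K,N)\le C\min\Big\{p^{-\beta/d},\ (pK)^{-2/d}\log^{1+6/d}(2pK)\Big\}.$$

Together with Theorem 4.1, this determines each exponent separately for every $\beta$. At fixed $K$, the exponent of $p$ is $\beta/d$. At fixed $p$, the exponent of $K$ is $\min\{\beta,2\}/d$.

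#### 4.2.1 Theoretical Guarantees for Learned Recommenders

Squared error is proposed in [1] as a surrogate for retrieval when the truth has rank $p$. One extra rank is enough to break this.

**Theorem 4.7.** *Let $\beta>0$ and $N\ge\max\{2K,16p\}$. There are $\mu_u,\mu_i$ and a preference $R^*\in\mathcal H^\beta([0,1]^{d_u+d_i})$ of rank $p+1$ with the following property. Every minimizer of $\|\langle f,g\rangle-R^*\|_{L^2(\mu_u\times\mu_i)}$ over towers of dimension $p$ has*

$$\mathrm{Reg}(f,g)\ge c\min\big\{1,\sqrt{N/p}\;p^{-\beta/d}\big\}.$$

This bound does not decrease with $K$. It is a constant once $N\ge p^{1+2\beta/d}$.

Now suppose that $R^*$ is unknown and that $\mu_u,\mu_i$ are known. We observe a set $\Omega$ of independent ratings. Each is taken at a uniform point of $[0,1]^{d_u+d_i}$ and has standard Gaussian noise. A *two-stage learner* outputs towers of dimension $p$ and a rule that picks one item from the shortlist. Its regret is the expected gap in $R^*$ between the best item of a fresh corpus and the item it picks.

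**Theorem 4.8.** *Let $0<\beta\le2$, $N\ge2K$ and $|\Omega|\ge2$. Over the instances defining $\Delta$, the minimax regret of two-stage learners is*

$$|\Omega|^{-\beta/(2\beta+d_u+d_i)}+(pK)^{-\beta/d},$$

*up to constants and powers of $\log(pK|\Omega|)$.*

So, up to logarithms, the first stage stops limiting the rate when $pK$ reaches $|\Omega|^{d/(2\beta+d_u+d_i)}$.

## 5 Summary and Outlook

For preferences of smoothness at most two, a $p$-dimensional retriever followed by $K$ ranker calls has, up to logarithms, the worst-case regret of a single dot product of dimension $pK$. This gives a quantitative reason to use two stages. It also shows that the first stage should not be judged by regression error. Two questions remain open. One is the joint dependence on $p$ and $K$ when $\beta>2$. The other is whether a standard contrastive loss attains the product law.

## Impact Statement

This work is theoretical and uses no data. Its criterion rewards one good recommendation per request. It does not measure diversity or fair exposure, and the construction deliberately never favors some redundant items.

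## A Findings

The results differ from those of [1] in three ways.

- **Model:** the preference need not be a dot product of any dimension.
- **Dimension:** the latency regret is governed by $\min\{d_u,d_i\}$. The estimation rate in [1] is governed by the maximum.
- **Corpus size:** the optimal rate has no factor depending on $N$, whereas the regret of squared-error training can grow with $N$.

## B Deferred Proofs

We use three published results.

**(F1) Polytope approximation [14].** A convex body in a fixed ball of $\mathbb R^{d+1}$ is within Hausdorff distance $\delta$ of a polytope with $O(\delta^{-d/2})$ vertices. Apply this to the closed convex hull of a bounded set $P$, and use Carathéodory's theorem at each vertex. It follows that for $h\le1$, some $O(h^{-d})$ points of $P$ have a convex hull within $h^2$ of every point of $P$.

**(F2) Sign patterns [18].** If $n\ge v$, then $n$ real polynomials of degree at most 2 in $v$ variables have at most $(8en/v)^v$ sign patterns without zeros.

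**(F3) Forster's transform [20].** Given $M\ge p'$ vectors in general position in $\mathbb R^{p'}$, an invertible linear map followed by normalization turns them into unit vectors $g_b$ with $M^{-1}\sum_bg_bg_b^\top=I/p'$.

### B.1 Proof of Theorem 4.1

For a cube of side $h$, let $\psi$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported inside the cube and equals 1 on the concentric cube of half the side, which we call the *core*. For disjoint user cubes $a$, disjoint item cubes $b$ and coefficients $|\sigma_{ab}|\le1$, rescaling shows that

$$c\,h^\beta\sum_{a,b}\sigma_{ab}\psi_a(x)\psi_b(y)\in\mathcal H^\beta.\tag{1}$$

Both feature cubes hold $M+1$ disjoint cubes of side $h\asymp M^{-1/d}$.

A *typed instance* has $M$ user types of equal mass. Its *active* items have total mass $\alpha$ and form $M$ types of equal mass. A set $\mathcal E\subset[M]^2$, with exactly $\rho M$ pairs in each row, specifies which item types are *relevant* to each user type. For every user, each relevant item is worth at least $\gamma$ more than each item that is not relevant.

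A *threshold set* is a set $S=\{(a,b):\langle f_a,g_b\rangle>\theta_a\}$, where $f_a,g_b\in\mathbb R^p$ and equality never occurs.

**Lemma B.1.** *Consider a typed instance, and numbers $\kappa\in(0,1)$ and $\eta,w\ge0$. Suppose that every threshold set satisfies*

$$\frac{|\mathcal E\setminus S|}{|\mathcal E|}\ge\eta+w\Big(\kappa-\frac{|S|}{M^2}\Big).\tag{2}$$

*Suppose also that $(N-1)\alpha\rho\le1/4$ and $\mathbb P(\mathrm{Bin}(N-1,\alpha\kappa)\ge K)\ge1/2$. Then all towers of dimension $p$ have regret at least $\gamma\eta N\alpha\rho/4$.*

*Proof.* Let $F=\langle f,g\rangle$, and let $\nu$ be the law of an active item. Break ties by giving each item an independent uniform $U\in[0,1]$, with smaller values ranked first. An independent active item outranks $(y,U)$ with probability

$$V(x,y,U)=\nu\{F(x,\cdot)>F(x,y)\}+U\,\nu\{F(x,\cdot)=F(x,y)\}.$$

For $y\sim\nu$, the variable $V$ is uniform on $[0,1]$.

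Draw one user $x_a$ from each user type, one item $y_b$ from each item type, and one $U$. For fixed $x$ and $U$, the value $V$ is a nonincreasing function of the score. Hence $S=\{(a,b):V(x_a,y_b,U)\le\kappa\}$ is a threshold set, and $\mathbb E|S|/M^2=\kappa$. Taking expectations in (2) gives $\mathbb P(V>\kappa\mid y\text{ is relevant})\ge\eta$.

A given position of the corpus therefore holds a relevant item with $V>\kappa$ with probability at least $\alpha\rho\eta$. Condition on the user and on that item. With probability at least $1/2$, at least $K$ other items outrank it. With probability at most $1/4$, another item is relevant. So with probability at least $1/4$ it is the only relevant item and is missed, which costs $\gamma$. These events are disjoint over the $N$ positions. ∎

Let $k=C'(2p+1)$ for a large integer $C'$, and put $M=8Kk$. Split the item types into $k$ blocks of size $8K$. Each user type picks one uniform item type from each block, independently. The $Mk$ picks form $\mathcal E$, so $\rho=1/(8K)$.

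For fixed $S$, the mean of $|\mathcal E\cap S|/|\mathcal E|$ is $|S|/M^2$. By (F2), threshold sets induce at most $(8eC')^{M(2p+1)}$ patterns on any $Mk$ pairs. Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\sup_S\Big(\frac{|\mathcal E\cap S|}{|\mathcal E|}-\frac{|S|}{M^2}\Big)\le2\sqrt{\frac{2\log(8eC')}{C'}}\le\frac14.$$

Fix an $\mathcal E$ for which the supremum is at most $1/4$. Then (2) holds with $\kappa=1/2$, $\eta=1/4$ and $w=1$.

Define $R^*$ by (1), with $\sigma$ the indicator of $\mathcal E$. Each type is uniform on its core. The inactive items are uniform on a spare cube, where $R^*=0$. Thus $\gamma\ge c(pK)^{-\beta/d}$.

Take $\alpha=\min\{1,2K/(N-1)\}$, so that $(N-1)\alpha\rho\le1/4\le N\alpha\rho$. If $\alpha=1$, the binomial condition follows from $N-1\ge2K-1$ and symmetry. Otherwise the binomial has integer mean $K$, which is then its median. Lemma B.1 gives regret at least $\gamma/64$. ∎

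### B.2 Proof of Theorem 4.4

**Proof of Lemma 4.2.** It is enough to use $O(h^{-d})$ members with error $O(h^\beta)$ for each $h\in(0,1]$. Bounded values of $m$ are covered by enlarging $C$.

In case (a), partition $\mathcal Z$ into cells of diameter at most $h$. For part 1, keep in each occupied cell one pair whose offset is within $h^\beta$ of the supremum in that cell. For part 2, keep a maximizing function at one point of each cell. Both errors are at most $2h^\beta$.

In case (b), we combine Taylor's theorem with $t^\beta\le h^\beta+h^{\beta-2}t^2$. With $\lambda=Ch^{\beta-2}\ge1$, this gives

$$\phi(z')\ge\phi(z)+\langle\nabla\phi(z),z'-z\rangle-\lambda\|z'-z\|^2-\lambda h^2.\tag{3}$$

For part 1, lift $(z,b)$ to $\hat z=(z,\|z\|^2-b/\lambda)$. The lifts lie in a fixed ball of $\mathbb R^{d+1}$. Put $v=(\nabla\phi(z)+2\lambda z,-\lambda)$, so that $\|v\|\le C\lambda$. Then (3) becomes

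$$\phi(z')+b'\ge\phi(z)+b+\langle v,\hat z'-\hat z\rangle-\lambda h^2.$$

Select $O(h^{-d})$ lifts by (F1). Every lift is within $h^2$ of a convex combination of at most $d+2$ selected ones, and this combination does not depend on $\phi$. Averaging the last inequality over it gives domination with error $C\lambda h^2=O(h^\beta)$.

For part 2, let $\phi_z$ be a maximizing function at $z$. Define the affine function

$$a_z(z')=\phi_z(z)+\langle\nabla\phi_z(z),z'-z\rangle+2\lambda\langle z,z'\rangle-\lambda\|z\|^2.$$

The coefficient vectors of $a_z/\lambda$ lie in a fixed ball of $\mathbb R^{d+1}$. By (F1), there are $O(h^{-d})$ points $z_j$ with $\max_ja_{z_j}(z)\ge a_z(z)-C\lambda h^2$ for all $z$. We have $a_z(z)=\phi_z(z)+\lambda\|z\|^2$. By (3), we also have $a_{z_j}(z)\le\phi_{z_j}(z)+\lambda\|z\|^2+\lambda h^2$. Hence $\max_j\phi_{z_j}(z)\ge\phi_z(z)-O(h^\beta)$. ∎

**Proof of Lemma 4.3.** We work in rounds. Let $Z$ be the set of members that are unassigned at the start of a round, and stop if $|Z|\le4m$. Call a member of $Z$ *available* if it is still unassigned and has been used fewer than $4s$ times in this round.

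While more than $m$ members are available, apply Lemma 4.2(1) to them. Choose one that lies outside the resulting subfamily, and assign it its dominating set.

A round has at most $s|Z|$ uses, so at most $|Z|/4$ members reach $4s$ uses. Thus at most $m+|Z|/4\le|Z|/2$ members are unassigned when it ends. There are at most $\log_2r$ rounds, and each uses any member at most $4s$ times. ∎

We now prove the theorem. We may assume $N>K$, since otherwise the regret is zero. Put

$$L=\lceil(1+\beta/d)\log_2(2pK)\rceil.$$

Then $2^{-L}\le(pK)^{-\beta/d}$. Because the loss is at most 2, we may ignore a bounded number of events of probability at most $2^{-L}$. Let $C_3$ be a large constant.

**Step 0: short lists.** Suppose $K<C_3L^2$. On the smooth side, use piecewise constant approximation in case (a), or multilinear interpolation on a grid in case (b). With at most $p$ basis functions, this gives a dot product that is uniformly within $Cp^{-\beta/d}$ of $R^*$. Its first item has regret at most $2Cp^{-\beta/d}$, which is within the claimed bound.

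From now on $K\ge C_3L^2$, so $\tau=L/N\le1/2$. Let $m\le pK$ be a positive integer to be chosen, and let $\epsilon=Cm^{-\beta/d}$ be as in Lemma 4.2.

**Step 1: a small pool of items.** We first split $\mathcal Y$ into finitely many Borel sets, on each of which every $R^*(x,\cdot)$ varies by at most $\epsilon$. If the item side is smooth, small cells do this. If the user side is smooth, classify items by their rounded values on a fine finite net of users.

Since $\mu_i$ is atomless, we can cut these sets into *pieces* of mass $\tau/t$. For a large integer $t$, the remainder has mass at most $2^{-L}/N$, and we ignore the event that the corpus meets it. Let $R(x,y)$ be the value of $R^*$ at a fixed representative of the piece containing $y$. Replacing $R^*$ by $R$ changes the loss by at most $2\epsilon$.

Any nonempty collection of pieces contains at most $m$ pieces whose best value is within $\epsilon$ of the best in the collection, for every user. This is Lemma 4.2(1) with zero offsets on the item side, and Lemma 4.2(2) on the user side. Remove such a layer $t$ times, or until nothing remains. Let the pool $G$ be the union of the layers. Then

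$$\tau\le\mu_i(G)\le m\tau.$$

Fix $x$. If any pieces remain, each of the $t$ layers has a piece whose value is at least the best remaining value minus $\epsilon$. These pieces have total mass $\tau$, so the corpus misses them with probability at most $e^{-L}$. Outside that event,

$$\max_{\mathcal I\cap G}R(x,\cdot)\ge\max_{\mathcal I}R(x,\cdot)-\epsilon.\tag{4}$$

This already settles the case $p<C_3L^2$. Take $m=\lfloor K/(2L)\rfloor\ge cpK/L^3$, $f=1$ and $g=\mathbf 1_G$. The count $|\mathcal I\cap G|$ has mean at most $K/2$. By Chernoff's bound, it exceeds $K$ with probability at most $e^{-K/6}\le2^{-L}$. So assume that $p\ge C_3L^2$.

**Step 2: breaking near-ties.** Put $J=\lceil\log_2m\rceil\le L$. Our final choice will have $m\ge cpK/L^3$, so the theorem is trivial if $J\epsilon>1$. Assume $J\epsilon\le1$.

Label the items of $G$ by $\xi(y)\in\{0,\dots,J\}$, so that a fraction $2^{-j}$ of each piece has $\xi\ge j$ for $0\le j\le J$. Set

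$$\tilde R(x,y)=R(x,y)+\epsilon\xi(y),\qquad\Lambda_x(v)=\mu_i\{y\in G:\tilde R(x,y)\ge v\}.$$

Within a piece, lowering $v$ by $\epsilon$ at most doubles the fraction counted, or raises it from zero to $2^{-J}$. Since $2^{-J}\mu_i(G)\le\tau$, we get

$$\Lambda_x(v-\epsilon)\le2\Lambda_x(v)+\tau.\tag{5}$$

Let $q(x)=\max\{v:\Lambda_x(v)\ge\tau\}$, which lies in $[-2,2]$. Define

$$A(x)=\{y\in G:\tilde R(x,y)\ge q(x)\},\qquad A^+(x)=\{y\in G:\tilde R(x,y)\ge q(x)-\epsilon\}.$$

We have $\Lambda_x(q(x)+\epsilon)<\tau$. Two applications of (5) give

$$\mu_i(A(x))\ge\tau,\qquad\mu_i(A^+(x))\le7\tau.\tag{6}$$

The corpus meets $A(x)$ except with probability $e^{-L}$. When it does, the maximizer of $\tilde R(x,\cdot)$ on $\mathcal I\cap G$ lies in $A(x)$. By (4), any shortlist that contains $\mathcal I\cap A(x)$ then loses at most $(J+3)\epsilon$.

**Step 3: tags.** Fix an integer $r\in[1,p]$. We construct a set $H\subset G$ and tag sets $\mathsf T(x),\mathsf T(y)$, possibly at random. Write

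$$D(x)=H\cup\{y\in G\setminus H:\mathsf T(x)\cap\mathsf T(y)\ne\emptyset\}.$$

We will ensure that for every $x$,

$$A(x)\subset D(x),\qquad\mathbb E\,\mu_i(D(x))\le C\tau(m/r+L).\tag{7}$$

*Smooth user side.* Apply Lemma 4.2(1) to all pairs $(x,-q(x))$. This gives at most $m$ anchor users. If $y\in A(x)$, domination shows that one of the anchors $x'$ dominating $x$ has $\tilde R(x',y)-q(x')\ge-\epsilon$. So $A(x)$ is covered by at most $s$ of the sets $A^+(x')$.

Let $\mathsf T(x)$ be the first such set of anchors in a fixed order, which is a Borel choice. Let $\mathsf T(y)$ consist of the anchors $x'$ with $y\in A^+(x')$. Put $H=\{y:|\mathsf T(y)|>r\}$. By (6) and Markov's inequality, $\mu_i(H)\le7m\tau/r$. The rest of $D(x)$ has mass at most $7s\tau$. This proves (7).

*Smooth item side.* Let $\nu=\mu_i(\cdot\mid G)$, and define $n$ by $n+1=\lceil r\mu_i(G)/\tau\rceil\le rm$. Draw $n$ independent anchor items from $\nu$, and an independent uniform position $\pi\in[n+1]$.

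Given $y\in G$, insert it among the anchors at position $\pi$. Regard each item as the pair formed by its representative and the offset $\epsilon\xi$. Apply a fixed deterministic version of Lemma 4.3 to this sequence. If $y$ is left unassigned, put it in $H$. Otherwise let $\mathsf T(y)$ be the indices of the anchors assigned to it.

Let $\mathsf T(x)$ be the indices of the anchors that lie in $A^+(x)$. Domination gives $A(x)\subset D(x)$, and (6) gives $\mathbb E|\mathsf T(x)|\le7r$.

When $y\sim\nu$, the sequence of $n+1$ items is i.i.d. and independent of $\pi$. So $y$ is unassigned with probability at most $4m/(n+1)$. Each member of the sequence that lies in $A^+(x)$ is used at most $4s\log_2r$ times. Hence $y$ is assigned such a member with probability at most $4s\log_2r\cdot\nu(A^+(x))$. Multiplying by $\mu_i(G)$ gives

$$\mathbb E\,\mu_i(D(x))\le4m\tau/r+28s\tau\log_2r,$$

which proves (7).

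Call $x$ *usable* if $|\mathsf T(x)|\,|\mathsf T(y)|\le28rs$ for all $y\in G\setminus H$. In both constructions, each $x$ is usable with probability at least $3/4$. In both, one of the two tag sets always has size at most $s$.

**Step 4: hashing.** Draw $\ell=\lceil\log_2(2r)\rceil\le L$ independent uniformly random maps from tags to $28\cdot4^srs$ buckets. Encode a tag set by concatenating the indicator vectors of its $\ell$ images. Define the vectors as follows.

- A user gets the encoding of $\mathsf T(x)$, followed by $\ell$ ones.
- An item in $G\setminus H$ gets the encoding of $\mathsf T(y)$, followed by $\ell$ zeros.
- An item in $H$ gets zeros, followed by $\ell$ ones.
- Every other item gets the zero vector.

Every item of $D(x)$ scores at least $\ell$. Now condition on the tags, and suppose that $x$ is usable and $y\in G\setminus D(x)$. Each map produces a collision with probability at most $4^{-s}$, and contributes at most $s$ to the score. A score of at least $\ell$ needs collisions in at least $\ell/s$ maps. This has probability at most $2^\ell4^{-\ell}\le1/r$.

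Let $W(x)$ be the mass of the items scoring at least $\ell$. By (7) and $\mu_i(G)\le m\tau$, there is a constant $C_1\ge1$ with

$$\mathbb E\big[W(x)\mathbf 1\{x\text{ is usable}\}\big]\le C_1\tau(m/r+L).$$

Markov's inequality shows that, with probability at least $1/2$,

$$W(x)\le4C_1\tau(m/r+L).\tag{8}$$

**Step 5: repetition and parameters.** Make $L$ independent copies of Steps 3 and 4. The item tower concatenates all its copies. The user tower keeps the first copy that satisfies (8), and sets the others to zero. For each $x$, no copy qualifies with probability at most $2^{-L}$. The total dimension is at most $C_2rL^2$ for a constant $C_2\ge1$. Choose

$$r=\Big\lfloor\frac{p}{C_2L^2}\Big\rfloor,\qquad m=\Big\lfloor\frac{rK}{16C_1L}\Big\rfloor.$$

For large $C_3$, both numbers are positive, and $cpK/L^3\le m\le pK$.

By (8), the number of corpus items scoring at least $\ell$ has mean at most $4C_1L(m/r+L)\le K/2$. It exceeds $K$ with probability at most $e^{-K/6}$. Otherwise the shortlist contains all these items, and so it contains $\mathcal I\cap A(x)$.

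By Step 2, the expected loss for each $x$ is at most

$$(J+3)\epsilon+C2^{-L}\le CL\,(pK/L^3)^{-\beta/d}.$$

Averaging over $x$ shows that some realization of the towers has this regret.

Finally, all the towers above are bounded and Borel. By Lusin's theorem and universal approximation, ReLU networks approximate them to any accuracy outside sets of arbitrarily small measure. Step 0 tolerates a score error of $p^{-\beta/d}$. The other cases have integer scores and tolerate any error below $1/2$. So the same bound holds for ReLU towers. ∎

### B.3 Proof of Theorem 4.6

Piecewise Taylor approximation on the side of dimension $d$ gives the upper bound $Cp^{-\beta/d}$, as in Step 0. The other upper bound is Theorem 4.4 with smoothness 2, applied to a constant multiple of $R^*$.

For the lower bound, put

$$p'=p+1,\qquad n=\lceil(32p'K)^{1/d}\rceil,\qquad Q=n^d,\qquad P=\lceil C'p'^2+\log Q\rceil,$$

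where $C'$ is large. On each side the types are $[P]\times\mathbb Z_n^d$, so $M=PQ$. Draw independent uniform shifts $t_{ab}\in\mathbb Z_n^d$. Declare $(b,v)$ relevant to $(a,u)$ when $v=u+t_{ab}$. Then $\rho=1/Q$.

**Expansion.** Let $\mathbf A$ be the $0/1$ matrix of $\mathcal E$, and let $\mathbf J$ be the all-ones matrix. The Fourier transform on $\mathbb Z_n^d$ splits $\mathbf A/P-\mathbf J/M$ into blocks. The block of the trivial character is zero. The others are the matrices $[\chi(t_{ab})]/P$ for nontrivial characters $\chi$.

The real and imaginary parts of $[\chi(t_{ab})]$ each have independent centered entries bounded by 1. Such a matrix has norm at most $C(\sqrt P+t)$ except with probability $2e^{-t^2}$ [21, Theorem 4.4.5]. A union bound over the characters gives shifts for which

$$\|\mathbf A/P-\mathbf J/M\|\le C/\sqrt P\le1/(4p').\tag{9}$$

**Threshold sets.** A threshold set $S$ is the positive set of a dot product in $\mathbb R^{p'}$ with no zero values. Perturb the item vectors into general position and apply (F3). Apply the inverse transpose to the user vectors and normalize them. We obtain a dot product $F$ of unit vectors that has the same signs and mean square $1/p'$ over all pairs.

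Since $|F|\le1$, the mean of $|F|$ is at least $1/p'$. So the mean of $F$ over all pairs is at most $-1/p'+2|S|/M^2$. The mean of $F$ over $\mathcal E$ is at least $-|\mathcal E\setminus S|/|\mathcal E|$. Applying (9) to each coordinate and using Cauchy–Schwarz, the two means differ by at most $1/(4p')$. Hence (2) holds with $\kappa=1/(8p')$, $\eta=1/(2p')$ and $w=2$.

**The instance.** Take $P$ disjoint cubes of side $h\asymp P^{-1/d}$ on each side, and a spare item cube for the inactive items. Within a cube, let $\bar x$ or $\bar y$ denote the first $d$ coordinates, rescaled so that the core maps onto $[0,1]^d$. Define

$$R^*(x,y)=ch^\beta\sum_{a,b}\psi_a(x)\psi_b(y)\sum_{j=1}^d\Big(1+\cos2\pi\big(\bar y_j-\bar x_j-t_{ab,j}/n\big)\Big).$$

As in (1), this function lies in $\mathcal H^\beta$.

Place user type $(a,u)$ at a point of core $a$ with $\bar x=u/n$. Spread item type $(b,v)$ uniformly over a very small part of core $b$ near $\bar y=v/n$. Since $1-\cos(2\pi/n)\ge8/n^2$, the gap satisfies $\gamma\ge ch^\beta/n^2$.

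Set $\alpha=8p'K/(N-1)\le1$. The binomial in Lemma B.1 has mean $K$, and hence median $K$. Also $(N-1)\alpha\rho\le1/4$ and $N\alpha\rho\ge2^{-d}/4$. The regret is therefore at least

$$c\,p^{-1}P^{-\beta/d}(pK)^{-2/d}.$$

The bound $P\le Cp^2\log(2K)$ completes the proof. ∎

### B.4 Proof of Theorem 4.7

Let $M\in(p,2p]$ be a power of two. Take $M$ equally likely user types. Let $\chi_0=1,\chi_1,\dots,\chi_p$ be orthogonal $\pm1$ functions on them, given by rows of a Hadamard matrix.

Take item types $Y_0,\dots,Y_p$, each uniform on a small cube. Give $Y_p$ mass $1/(8N)$, and give each of $Y_1,\dots,Y_{p-1}$ mass $1/(8p)$. The type $Y_0$ has the remaining mass, which is at least $3/4$. On these types, set

$$R^*(x,y)=\epsilon\sum_{j=0}^{p-1}\chi_j(x)\mathbf 1_{Y_j}(y)+a\,\chi_p(x)\mathbf 1_{Y_p}(y),$$

where $\epsilon=c_0p^{-\beta/d}$ and $a=\min\{2c_0,\tfrac12\epsilon\sqrt{N/p}\}$. Because $N\ge16p$, we have $a\ge2\epsilon$.

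Place the users with $\chi_p=1$ and those with $\chi_p=-1$ in opposite thirds of the user cube. Separate $Y_p$ from the other item types in the same way. The sum then extends smoothly by (1), and the last term extends as $a$ times a fixed smooth function. So $R^*\in\mathcal H^\beta$ for small $c_0$, and it has rank $p+1$.

The user factors are orthogonal, and so are the item factors. The first $p$ singular values are at least $\epsilon/\sqrt{8p}$. The last is $a/\sqrt{8N}$, which is strictly smaller. By the Eckart–Young–Schmidt theorem, the best approximation of rank $p$ is almost everywhere unique, and it drops the last term.

With probability $1/2$, we have $\chi_p(x)=1$. With probability at least $7/64$, the corpus contains exactly one item of $Y_p$. Given this, at least $K$ of the other $N-1\ge2K-1$ items lie in $Y_0$ with probability at least $1/2$. On these events every shortlisted item is worth $\epsilon$, while the best item is worth $a$. The regret is at least $c(a-\epsilon)\ge ca/2$. ∎

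### B.5 Proof of Theorem 4.8

Write $n=|\Omega|$ and $D=d_u+d_i$.

**Upper bound.** We use the classical uniform rate for local polynomial regression [22]. Fit an affine function by least squares on each cell of a grid of side $h\asymp(\log n/n)^{1/(2\beta+D)}$. Except with probability $Ch^{-D}e^{-cnh^D}$, every cell has order $nh^D$ observations and a well-conditioned design in rescaled coordinates. On that event the bias is $O(h^\beta)$. By the Gaussian maximal inequality, the expected uniform noise error is $O(\sqrt{\log n/(nh^D)})$.

Let $\hat R$ be a member of a finite $1/n$-net of $\mathcal H^\beta$ that is uniformly closest to this fit. Its error is always at most 2, so

$$\mathbb E\|\hat R-R^*\|_\infty\le C(\log n/n)^{\beta/(2\beta+D)}.$$

Build towers for $\hat R$ by Theorem 4.4, and rank the shortlist by $\hat R$. The regret under $R^*$ exceeds the regret under $\hat R$ by at most $2\|\hat R-R^*\|_\infty$.

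**Lower bound.** Learned towers are independent of the fresh corpus, so Theorem 4.1 gives the term $(pK)^{-\beta/d}$.

For the other term, take one user cube and two item cubes, all of side $h$. Put all users in the user core. Give each item core mass $1/N$, and put the remaining mass on a spare cube. Under hypothesis $j\in\{1,2\}$, let $R^*=\gamma\psi(x)\psi_j(y)$ with $\gamma=ch^\beta$.

The Kullback–Leibler divergence between the two laws of the ratings is at most $n\gamma^2h^D$. This is at most $1/2$ for a suitable $h\asymp n^{-1/(2\beta+D)}$. With probability at least $e^{-2}/2$, the corpus contains exactly one item from each core. By Pinsker's inequality, any rule then fails to pick the valuable item with probability at least $1/4$, averaged over the two hypotheses. The regret is at least $c\,n^{-\beta/(2\beta+D)}$.

The larger of the two lower bounds is at least half their sum. ∎

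## C Limitations

The rates are worst-case. The hard item distributions depend on $p$, $K$ and $N$, and particular instances can be easier. The corpus must be an independent sample from the distribution for which the towers were designed. A logarithmic gap remains for $\beta\le2$. For $\beta>2$ we determine the two exponents separately, but not the joint rate. Theorem 4.4 bounds the output dimension of the towers. It does not bound their size or show that gradient descent finds them. We report no experiments.
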